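# Truthful Cost Sharing over Supermodular Polyhedra and the Least Core

Claude

*Autonomous unpublished manuscript*

Suppose that several agents run their jobs on one machine, and that any group of them may leave for a machine of its own at a fixed charge. How high this charge must be to keep them together depends on how the cost of waiting is divided. The operator can measure the length of a job, but usually has to ask its owner how urgent it is. In this paper we ask how much higher the charge must be if the division has to make honest answers optimal. For weighted completion times with public processing times, the worst-case answer is a factor of exactly 4.

We study this question for the games of Schulz and Uhan [14, 15]. Let $N$ be a set of $n\ge2$ agents, and let $r:2^N\to\mathbb R$ be supermodular with $r(\emptyset)=0$. Write $y(A)=\sum_{j\in A}y_j$, and let $Q(r)=\{y: y(A)\ge r(A)\ \forall A\subseteq N\}$. If agent $j$ has *cost rate* $d_j\ge0$, the cost of a coalition $S$ is

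$$v(S)=\min\Big\{\sum_{j\in S}d_jy_j:\ y(A)\ge r(A)\ \ \forall A\subseteq S\Big\}.\tag{1}$$

Schulz and Uhan show that $v$ is supermodular. Their examples include machine scheduling and minimum weight bases of matroids. They measure the penalty needed to prevent defection by the *least core value*

$$z^*=\min\{z:\ x(N)=v(N),\ \ x(S)\le v(S)+z\ \ \forall S\ne\emptyset,N\}.$$

When $d$ is known, their allocation $\bar x$, the average of the marginal cost vectors of two opposite orders, needs a penalty of at most $2z^*$. In their scheduling game it needs exactly $z^*$. However, $\bar x$ can be manipulated. With two unit jobs of weights $w_1>w_2$, agent 1 goes first and pays $w_2/2$ to agent 2, who therefore gains by exaggerating.

We assume that $r$ is public and that $d_j$ is known only to agent $j$. Subtracting the constants $r(\{j\})$ from the $y_j$ changes neither incentives nor $z^*$. So throughout, we normalize $r(\{j\})=0$ for all $j$, and assume $r\not\equiv0$. Then $r$ is nonnegative and nondecreasing, and $v(N)$ is the cost caused by congestion.

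A *mechanism* maps the reported rates $d$ to a point $y(d)\in Q(r)$ and payments $t_j(d)$ made by the agents. Agent $j$ bears the cost $x_j=d_jy_j+t_j$. The mechanism is *truthful* if no agent can lower its true cost by misreporting, whatever the others report.¹ We call it

- *self-financing* if always $t(N)\ge0$;
- *rebate-free* if always $t_j\ge0$ for all $j$;
- *efficient* if $y(d)$ always solves (1) for $S=N$;
- *exact* if it is efficient and $t(N)=0$, so that $x(N)=v(N)$.

Its *penalty* is $\max_{S\subseteq N}\{x(S)-v(S)\}$. We include $S=N$ so that waste is counted; for exact mechanisms this makes no difference. A mechanism has *factor* $\rho$ if its penalty is at most $\rho z^*$ for every $d$.

Two lines of earlier work are close to this question. Suijs [16] and Mitra [11] found exact truthful mechanisms for sequencing, and Kayı and Ramaekers [10] characterized the symmetric one for equal processing times. Hartline and Roughgarden [9] and de Clippel et al. [3] showed, for the allocation of goods, that inefficiency can help when payments are lost to the agents. We know of no earlier bound on the penalty of a truthful mechanism in terms of the least core value. Our lower bounds use exponentially distributed rates, an idea we take from [9].

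We begin with an arbitrary polyhedron. The obvious candidate is Clarke's *pivot mechanism* [1], which optimizes over $Q(r)$ and charges each agent the cost it imposes on the others. It can be much better to optimize over a smaller polyhedron. Let $A[\tau]$ contain each element of $A$ independently with probability $\tau$, and define

$$P(A)=\int_0^1\mathbb E\,r(A[\tau])\,\frac{d\tau}{\tau},\qquad \kappa=\max_{A:\,r(A)>0}\frac{r(A)}{P(A)}.$$

Here $P$ is the potential of Hart and Mas-Colell [8]. An inclusion-minimal set with $r(A)>0$ has $r(A)/P(A)=|A|$, so $\kappa\ge2$. Dobzinski and Ovadia [4] have combined this potential with pivot payments in a different problem, that of recovering a publicly known cost of service. In our setting it gives the exact optimum for every polyhedron.

**Theorem 1.**

1. *The pivot mechanism over $Q(\kappa P)\subseteq Q(r)$ is truthful and rebate-free, and satisfies $x\ge0$ and $x(N)=\kappa v(N)$. Its penalty is thus at most $\kappa v(N)$.*
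2. *If a truthful rebate-free mechanism satisfies $x(N)\le\alpha v(N)$ for all $d$, then $\alpha\ge\kappa$. Thus none guarantees a penalty of $\beta v(N)$ with $\beta<\kappa-1$.*

To compare with $z^*$, we use the condition

$$\mathbb E\,r(A[1/2])\le r(A)/4\qquad\forall A\subseteq N.\tag{2}$$

It holds whenever $r$ is a nonnegative combination of functions $\mathbf 1[e\subseteq A]$ with $|e|\ge2$.

**Corollary 2.** *If (2) holds, the best factor of a truthful rebate-free mechanism lies between $\kappa-1$ and $4\kappa$.*

In particular, insisting on an optimal solution of (1) can make cooperation harder to sustain.

**Corollary 3.** *Among truthful rebate-free mechanisms:*

1. *For every $n$ there is a polyhedron on which factor 16 is attainable, but every efficient mechanism has factor at least $n/2$.*
2. *Consider the polyhedron of a preemptive M/M/1 queue with load $1-\delta$, shared by $n\ge1/\delta$ agents with equal arrival rates and equal service rates. As $\delta\to0$, the best factor is $\Theta\big(1/(\delta\log(1/\delta))\big)$, while efficient mechanisms have factor $\Omega(1/\delta)$.*

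Can we do better by handing the payments back to the agents? We do not determine the best factor with rebates for every polyhedron, but we do so for three families. Call $r$ *$k$-local* if it is a sum of supermodular functions, each depending on at most $k$ agents.

**Theorem 4.** *Let $k\ge2$ and $\gamma_k=k^{k/(k-1)}$.*

1. *If $r$ is $k$-local and $n>k$, there is an exact truthful mechanism with factor $\gamma_k$.*
2. *Fix $\sigma\ge0$ and $\epsilon>0$. If $n$ is large enough and $r(A)=\binom{|A|}{k}$, then no truthful mechanism that always satisfies $t(N)\ge-\sigma v(N)$ has factor $\gamma_k-\epsilon$.*

So the worst case is not improved by randomization, by inefficiency, or even by an outside subsidy of any fixed multiple of the congestion cost. The reason is that a rebate to an agent cannot depend on that agent's report. In our instances, nearly all rebates go to agents with nothing at stake.

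Next, let $\mathcal M$ be a matroid on $N$ with rank function $\mathrm{rk}$, and let $r(A)=\mathrm{rk}(N)-\mathrm{rk}(N\setminus A)$. Then $v(N)$ is the minimum weight of a basis. Here we obtain the best factor for each individual matroid.

**Theorem 5.** *Suppose $\mathcal M$ has positive rank and no coloops, and let $c$ be the size of its largest cocircuit. The pivot mechanism has factor $c$, and no truthful self-financing mechanism has a smaller factor.*

For spanning trees of a connected bridgeless graph, $c$ is the size of the largest inclusion-minimal cut.

Finally, we return to the machine. In a *schedule planning game* [14], agent $j$ has a job with processing time $p_j>0$ and weight $w_j\ge0$. The cost of a coalition is the minimum total weighted completion time of its jobs on one machine. After normalization this is (1), where $y_j$ is $p_j$ times the start time of job $j$, and

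$$d_j=w_j/p_j,\qquad r(A)=\sum_{\{i,j\}\subseteq A}p_ip_j$$

(see Queyranne [13]). Put $\eta=\sum_jp_j^2/r(N)$. This is small whenever no job makes up much of the total work, and equals $2/(n-1)$ for equal processing times.

**Theorem 6.** *Consider schedule planning games with $n\ge3$, public processing times and private weights.*

1. *Sequencing by nonincreasing $w_j/p_j$ and charging*
$$t_j=p_j\sum_{i\text{ after }j}w_i-\frac1{n-2}\sum_{\{i,l\}\subseteq N\setminus\{j\}}\min\{w_ip_l,\,w_lp_i\}$$
*is an exact truthful mechanism with factor 4.*
2. *For every vector of processing times and every $\sigma\ge0$, a truthful mechanism that always satisfies $t(N)\ge-\sigma v(N)$ has factor at least $4-8\sqrt{(1+\sigma)\eta}$. This remains true if weights are restricted to positive integers.*

The mechanism in part 1 is of the kind found in [11, 16]. What is new is its factor, and that no mechanism does asymptotically better. Note that *every* nonnegative division of the waiting cost has factor 4, since $v(N)\le4z^*$ (see the proof of Corollary 2). In the worst case, then, honesty requires as large a penalty as billing all the waiting to a single agent.

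¹ All maps are assumed measurable. Since $Q(r)$ is convex, a randomized mechanism can be replaced by its expectation. Our lower bounds therefore also cover mechanisms whose truthfulness, budget and penalty guarantees hold only in expectation. The mechanisms we construct are deterministic.

## Proofs

We write $A-j$ for $A\setminus\{j\}$, and $L_\theta=\{j:d_j>\theta\}$. By Edmonds' greedy theorem [5], the marginal vector of $r$ in order of nonincreasing $d_j$ solves (1), so

$$v(S)=\int_0^\infty r(S\cap L_\theta)\,d\theta.\tag{3}$$

We first collect some bounds on the least core value.

**Lemma 7.**

1. *$0\le z^*\le v(N)$.*
2. *If a random set $S$ contains each agent with the same probability $\tau$, then $z^*\ge\tau v(N)-\mathbb E\,v(S)$.*
3. *Suppose each $A\subseteq N$ has a vector $x^A$ supported on $A$ with $x^A(A)=r(A)$ and $x^A(S)\le r(S)+\zeta(A)$ for all $S\subseteq A$. Then $z^*\le\int_0^\infty\zeta(L_\theta)\,d\theta$.*

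*Proof.* Adding the constraints for $S$ and $N\setminus S$ gives $2z^*\ge v(N)-v(S)-v(N\setminus S)\ge0$. Any nonnegative division of $v(N)$ shows $z^*\le v(N)$. Since $z^*\ge0$, an optimal $x$ satisfies $x(S)-v(S)\le z^*$ for all $S$, including $\emptyset$ and $N$, and taking expectations gives part 2. For part 3, use $x=\int_0^\infty x^{L_\theta}d\theta$ and (3). ∎

The next lemma is the standard argument of Clarke and Groves [1, 7].

**Lemma 8.** *Let $\Phi\ge r$ be supermodular with $\Phi(\emptyset)=0$. The pivot mechanism over $Q(\Phi)$ is truthful and rebate-free, and*

$$x_j=\int_0^\infty\big(\Phi(L_\theta)-\Phi(L_\theta-j)\big)\,d\theta.$$

*For $\Phi=r$, both its total payment and its penalty equal*

$$G(v):=\sum_{j\in N}\big(v(N)-v(N-j)\big)-v(N).$$

*Proof.* Let $V(d)=\min_{y\in Q(\Phi)}d\cdot y=\int_0^\infty\Phi(L_\theta)\,d\theta$. The mechanism selects a greedy minimizer $y$ and charges

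$$t_j=\sum_{i\ne j}d_iy_i-V(0,d_{-j})\ge0.$$

If agent $j$'s report leads to $y'$, its true cost is $d\cdot y'-V(0,d_{-j})$. The honest report minimizes this, and gives $x_j=V(d)-V(0,d_{-j})$.

For $\Phi=r$ we get $x_j=v(N)-v(N-j)$. By supermodularity, $x(S)-v(S)$ is then nondecreasing in $S$. Its maximum is $x(N)-v(N)=t(N)=G(v)$. ∎

For the lower bounds, let $\mathcal D_A$ be the distribution in which the $d_j$, $j\in A$, are independent exponentials of mean 1, and all other rates are zero. The first assertion below is the usual envelope formula [12].

**Lemma 9.** *Every truthful mechanism satisfies*

$$x_j(d)=t_j(0,d_{-j})+u_j(d),\qquad\text{where } u_j(d)=\int_0^{d_j}y_j(s,d_{-j})\,ds.$$

*If it is efficient, then $u_j=v(N)-v(N-j)$. Under $\mathcal D_A$, every truthful mechanism has $\mathbb E\,u(A)\ge r(A)$, while $\mathbb E\,v(N)=P(A)$.*

*Proof.* Fix $d_{-j}$. Truthfulness gives, for $s<s'$,

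$$(s'-s)\,y_j(s')\le x_j(s')-x_j(s)\le(s'-s)\,y_j(s).\tag{4}$$

So $y_j$ is nonincreasing, and Riemann sums give the formula. If the mechanism is efficient, then $v(N)$, as a function of $d_j$, also satisfies (4), and at $d_j=0$ it equals $v(N-j)$.

Since $y_j\ge r(\{j\})=0$, Tonelli's theorem gives, for exponential $d_j$,

$$\mathbb E\,u_j=\int_0^\infty e^{-s}y_j(s)\,ds=\mathbb E\,y_j.$$

Hence $\mathbb E\,u(A)=\mathbb E\,y(A)\ge r(A)$ under $\mathcal D_A$. Finally, $L_\theta$ is distributed as $A[e^{-\theta}]$, and substituting $\tau=e^{-\theta}$ in (3) gives $\mathbb E\,v(N)=P(A)$. ∎

**Proof of Theorem 1.** The function $P$ is a nonnegative combination of the functions $A\mapsto r(A\cap T)$, so it is supermodular and nondecreasing. Also $\kappa P\ge r$, so Lemma 8 applies to $\Phi=\kappa P$.

For $j\in A$, conditioning on whether $j\in A[\tau]$ gives

$$P(A)-P(A-j)=\int_0^1\mathbb E\Big[r\big((A-j)[\tau]\cup\{j\}\big)-r\big((A-j)[\tau]\big)\Big]\,d\tau.$$

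Summed over $j\in A$, the integrand is the derivative of $\mathbb E\,r(A[\tau])$. We recover the identity of Hart and Mas-Colell,

$$\sum_{j\in A}\big(P(A)-P(A-j)\big)=r(A).\tag{5}$$

Lemma 8 and (3) now give $x\ge0$ and $x(N)=\kappa v(N)$.

For part 2, let $A$ attain $\kappa$ and draw $d$ from $\mathcal D_A$. As $t_j(0,d_{-j})\ge0$ for all $j$, Lemma 9 yields

$$\alpha P(A)=\alpha\,\mathbb E\,v(N)\ge\mathbb E\,x(N)\ge\mathbb E\,u(A)\ge r(A).\qquad∎$$

**Proof of Corollary 2.** Apply Lemma 7 with $S=N[1/2]$. By (2) and (3), $v(N)/4\le z^*\le v(N)$. Now use Theorem 1. ∎

**Proof of Corollary 3.** By Lemma 9, an efficient truthful rebate-free mechanism has penalty at least $G(v)$. Taking $d=(1,\dots,1)$ and using $z^*\le v(N)$, its factor is at least $G(r)/r(N)$.

For part 1, let $r(A)=\binom{|A|}2/\binom n2+\mathbf 1[A=N]$, which satisfies (2). The value $P(A)$ is at least half of the first term, and $r(A)$ is at most twice that term. So $\kappa\le4$, and Corollary 2 gives factor 16. On the other hand, $G(r)=n$ and $r(N)=2$.

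For part 2, let $h=(1-\delta)/n\le\delta$ be the load of each agent, and let $y_j$ be the mean number of its customers in the system. The constraint for a set of $a$ agents has right-hand side $ah/(1-ah)$ [2]. After normalization this becomes

$$r_a=\frac{h^2a(a-1)}{(1-h)(1-ah)}=\sum_{m\ge2}h^m(a^m-a).$$

Each $a^m-a$ is a nonnegative combination of the $\binom ai$ with $i\ge2$, so (2) holds. By (5), $P_a=\sum_{b=2}^a r_b/b$, and therefore

$$\frac{r_a}{P_a}=\frac{a(a-1)}{1-ah}\bigg/\sum_{b=2}^a\frac{b-1}{1-bh}.$$

If $ah\le1/2$, this is at most 4. Otherwise put $\xi=1-ah\in[\delta,1/2)$. Then $a=\Theta(1/h)$. As $h\le\xi$, comparison with an integral shows that the sum is $\Theta(h^{-2}\log(1/\xi))$. Hence $\kappa=\Theta(1/(\delta\log(1/\delta)))$, and Corollary 2 applies.

Finally, $r_{n-1}/r_n\le\delta/(\delta+h)$, so

$$\frac{G(r)}{r_n}\ge\frac{nh}{\delta+h}-1\ge\frac{1-\delta}{2\delta}-1.\qquad∎$$

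To handle rebates, we hide the agents with positive rates among many with rate zero.

**Lemma 10.** *Suppose a truthful mechanism has factor $\rho$ and always satisfies $t(N)\ge-\sigma v(N)$. Let $0<q<1$, draw $B=N[q]$, and then draw $d$ from $\mathcal D_B$. Then*

$$\rho\,\mathbb E\,z^*\ge(1-q)\,\mathbb E\big[r(B)-P(B)\big]-q\sigma\,\mathbb E\,P(B).\tag{6}$$

*Proof.* We have $x(N)\ge(1-\sigma)v(N)$. By Lemma 7, also $x_j\le\rho v(N)$ and $x(N-j)\le(1+\rho)v(N)$. So $|x_j|\le(\rho+\sigma)v(N)$ for every $d$, and all expectations below are finite.

Let $U=\mathbb E\,u(B)=\mathbb E\,u(N)$ and $T=\sum_j\mathbb E\,t_j(0,d_{-j})$. The event $j\in B$ has probability $q$ and is independent of $d_{-j}$. By Lemma 9,

$$\mathbb E\,x(B)=U+qT,\qquad\mathbb E\,x(N)=U+T.$$

Eliminating $T$ and using Lemma 9 again,

$$\mathbb E\,x(B)=(1-q)U+q\,\mathbb E\,x(N)\ge(1-q)\,\mathbb E\,r(B)+q(1-\sigma)\,\mathbb E\,P(B).$$

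Subtract $\mathbb E\,v(B)=\mathbb E\,v(N)=\mathbb E\,P(B)$, and use $x(B)-v(B)\le\rho z^*$. ∎

**Proof of Theorem 4.** The maximum of $\tau-\tau^k$ on $[0,1]$ is $\mu=(k-1)/\gamma_k$, attained at $\tau=k^{-1/(k-1)}$.

For part 1, write $r(A)=\sum_er_e(A\cap e)$ with each $r_e$ supermodular. We may assume $r_e(\emptyset)=0$ and, by enlarging $e$, that $|e|=k$. By (3), $v(S)=\sum_ev_e(S\cap e)$, where $v_e$ is supermodular and depends only on the rates of the agents in $e$. Thus $G(v)=\sum_eG_e$, where

$$G_e=(k-1)v_e(e)-\sum_{j\in e}v_e(e-j).$$

Let $f_i$ be $\frac ik v_e(e)$ minus the average of $v_e$ over the $i$-element subsets of $e$. By supermodularity, $f_0,\dots,f_k$ is a concave sequence. It has $f_0=f_k=0$ and $f_{k-1}=G_e/k$. Consequently $G_e\ge0$, and

$$f_i\ge\frac{i\,G_e}{k(k-1)}\qquad(0\le i\le k-1).$$

Run the pivot mechanism over $Q(r)$, and for each $e$ return $G_e/(n-k)$ to every agent outside $e$. No agent's rebate depends on its own report, so the mechanism remains truthful. By Lemma 8 it is exact, and since rebates are nonnegative, its penalty is at most $G(v)$.

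If $I$ is binomial with parameters $k$ and $\tau$, then

$$\tau v_e(e)-\mathbb E\,v_e(e[\tau])=\mathbb E f_I\ge\frac{k\tau-k\tau^k}{k(k-1)}\,G_e.$$

Choose the maximizing $\tau$ and sum over $e$. Lemma 7 gives $z^*\ge G(v)/\gamma_k$.

For part 2, we have $P=r/k$ and $\mathbb E\,r(B)=q^k\binom nk$. In Lemma 7, let $x^A$ divide $r(A)$ equally among the $a$ members of $A$. If $S\subseteq A$ has $\tau a$ members, then

$$x^A(S)-r(S)=(\tau-\tau^k)\binom ak+O(a^{k-1}).$$

So we may take $\zeta(A)=\mu\binom ak+K\sum_{i=1}^{k-1}\binom ai$, where $K$ depends only on $k$. Under the distribution of Lemma 10,

$$\int_0^\infty\mathbb E\binom{|L_\theta|}{i}\,d\theta=\frac{q^i}{i}\binom ni.$$

For fixed $q$ and $n\to\infty$, it follows that $\mathbb E\,z^*\le(\mu+o(1))\,\mathbb E\,P(B)$. Then (6) gives

$$\rho\,(\mu+o(1))\ge(1-q)(k-1)-q\sigma.$$

Choosing first $q$ small and then $n$ large forces $\rho>\gamma_k-\epsilon$. ∎

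**Proof of Theorem 5.** We work in the dual matroid $\mathcal M^*$, whose rank function we denote by $g$. Then $r(A)=|A|-g(A)$, and $c\ge2$ is the size of a largest circuit of $\mathcal M^*$.

For the lower bound, let $C$ be such a circuit, and consider a truthful self-financing mechanism with factor $\rho$. If $d$ is supported on $C$, then $v(S)=\mathbf 1[C\subseteq S]\min_{j\in C}d_j$. Dividing equally within $C$ shows $z^*\le(1-1/c)v(N)$.

If in addition $d_j=0$ for some $j\in C$, then $v\equiv0$ and $z^*=0$. This forces $x_i\le0$ for all $i$, while $x(N)\ge0$, so $x=0$. Hence $t_j(0,d_{-j})=0$ for all $j\in C$ and all $d$ supported on $C$. Under $\mathcal D_C$, Lemma 9 gives $\mathbb E\,x(C)\ge1$ and $\mathbb E\,v(C)=\mathbb E\,v(N)=1/c$. Therefore

$$1-\frac1c\le\rho\Big(1-\frac1c\Big)\frac1c,$$

that is, $\rho\ge c$.

For the upper bound, put $\tau=1-1/c$, and let $\ell(A)$ be the number of coloops of the restriction $\mathcal M^*|A$. We claim that

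$$g(F)+\tau|A\setminus F|\ge g(A)-\ell(A)/c\qquad\forall F\subseteq A.\tag{7}$$

Extend a basis of $F$ by a set $J\subseteq A\setminus F$ to a basis of $A$, and let $J'=A\setminus(F\cup J)$. An element of $J$ that is not a coloop of $\mathcal M^*|A$ lies in the fundamental circuit of some nonbasic element of $A$. That element is in $J'$, because the fundamental circuits of elements of $F$ stay inside $F$. Hence $|J|-\ell(A)\le(c-1)|J'|$. This gives $\tau(|J|+|J'|)\ge|J|-\ell(A)/c$, which is (7).

The vectors of the independent set polytope of $\mathcal M^*$ whose coordinates are at most $\tau$ form a polymatroid with rank function $A\mapsto\min_{F\subseteq A}\{g(F)+\tau|A\setminus F|\}$ [5, 6]. Its greedy vertex $b$, in order of nonincreasing $d_j$, attains this rank on every $L_\theta$. Write $b$ as the vector of inclusion probabilities of a random independent set. Enlarge that set at random to a set $S$ containing each agent with probability exactly $\tau$. For every $A=L_\theta$, (7) gives

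$$\mathbb E\,g(S\cap A)\ge b(A)\ge g(A)-\ell(A)/c.$$

Since $\sum_{j\in A}(r(A)-r(A-j))=|A|-\ell(A)$, we obtain

$$\tau r(A)-\mathbb E\,r(S\cap A)\ge\frac{g(A)-\ell(A)}c=\frac1c\Big(\sum_{j\in A}\big(r(A)-r(A-j)\big)-r(A)\Big).$$

Integrating over $\theta$ and applying Lemma 7 yields $z^*\ge G(v)/c$. Lemma 8 completes the proof. ∎

**Proof of Theorem 6.** The function $r$ is 2-local, with $G_{\{i,l\}}=\min\{w_ip_l,w_lp_i\}$. The greedy vertex is the schedule in order of nonincreasing $w_j/p_j$, and the pivot payment of agent $j$ is $p_j\sum_{i\text{ after }j}w_i$. So part 1 is the case $k=2$ of Theorem 4.

For part 2, we may assume $(1+\sigma)\eta<1/4$, as the bound is otherwise trivial. Put $q=\sqrt{\eta/(1+\sigma)}$. Since $P=r/2$, the right-hand side of (6) is

$$\tfrac12q^2r(N)\big(1-(1+\sigma)q\big).$$

In Lemma 7, take $x^A_j=\frac12p_j\,p(A-j)$ for $j\in A$. For $S\subseteq A$,

$$x^A(S)-r(S)=\tfrac12\,p(S)\,p(A\setminus S)\le\tfrac18\,p(A)^2=\tfrac14\,r(A)+\tfrac18\sum_{j\in A}p_j^2.$$

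Each agent lies in $L_\theta$ independently with probability $qe^{-\theta}$, so $\mathbb E\,z^*\le\frac18q^2r(N)(1+\eta/q)$. By (6),

$$\rho\ge4\,\frac{1-(1+\sigma)q}{1+\eta/q}\ge4\Big(1-(1+\sigma)q-\frac\eta q\Big)=4-8\sqrt{(1+\sigma)\eta}.$$

It remains to prove (6) for a mechanism defined only on positive integer weights. Draw $B$ and $d$ as in Lemma 10, and run the mechanism on $w_j=1+\lceil Mp_jd_j\rceil$, where $M$ is large. Redefine $u_j=x_j(w)-x_j(1,w_{-j})$, which vanishes for $j\notin B$. Applying (4) to consecutive integer weights gives

$$u_j\ge\frac1{p_j}\sum_{i=2}^{w_j}y_j(i,w_{-j}).$$

Given $j\in B$, the variable $w_j-1$ is geometric, so for $i\ge2$,

$$\Pr[w_j\ge i]=\frac{\Pr[w_j=i]}{1-e^{-1/(Mp_j)}}\ge Mp_j\Pr[w_j=i].$$

Hence $\mathbb E\,u(B)\ge M\,\mathbb E\,y(B)\ge M\,\mathbb E\,r(B)$.

The rates $w_j/p_j$ differ from $Md_j$ by at most $2/p_j$. So all coalition costs, and the least core value, differ from $M$ times their values at $d$ by an amount bounded independently of $M$ and $d$. Repeat the proof of Lemma 10 with $x_j(1,w_{-j})$ in place of $t_j(0,d_{-j})$, divide by $M$, and let $M\to\infty$. This gives (6). ∎

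## References

1. E. H. Clarke. Multipart pricing of public goods. *Public Choice* 11, 1971.
2. E. G. Coffman and I. Mitrani. A characterization of waiting time performance realizable by single-server queues. *Operations Research* 28, 1980.
3. G. de Clippel, V. Naroditskiy, M. Polukarov, A. Greenwald and N. R. Jennings. Destroy to save. *Games and Economic Behavior* 86, 2014.
4. S. Dobzinski and S. Ovadia. Combinatorial cost sharing. *ACM EC*, 2017.
5. J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.
6. S. Fujishige. *Submodular Functions and Optimization*, 2nd edition. Elsevier, 2005.
7. T. Groves. Incentives in teams. *Econometrica* 41, 1973.
8. S. Hart and A. Mas-Colell. Potential, value, and consistency. *Econometrica* 57, 1989.
9. J. D. Hartline and T. Roughgarden. Optimal mechanism design and money burning. *STOC*, 2008.
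10. Ç. Kayı and E. Ramaekers. Characterizations of Pareto-efficient, fair, and strategy-proof allocation rules in queueing problems. *Games and Economic Behavior* 68, 2010.
11. M. Mitra. Achieving the first best in sequencing problems. *Review of Economic Design* 7, 2002.
12. R. B. Myerson. Optimal auction design. *Mathematics of Operations Research* 6, 1981.
13. M. Queyranne. Structure of a simple scheduling polyhedron. *Mathematical Programming* 58, 1993.
14. A. S. Schulz and N. A. Uhan. Encouraging cooperation in sharing supermodular costs. Extended abstract, 2007.
15. A. S. Schulz and N. A. Uhan. Approximating the least core value and least core of cooperative games with supermodular costs. *Discrete Optimization* 10, 2013.
16. J. Suijs. On incentive compatibility and budget balancedness in public decision making. *Economic Design* 2, 1996.
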